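\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,natbib,url}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title[Normalization of homogeneity tests for symmetric matrices]{A short proof of the normalization of nonparametric homogeneity tests for large symmetric matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Nonparametric tests, rank statistics, Efron-Stein inequality, Hi-C data}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Brault, Ouadah, Sansonnet and L\'evy-Leduc on their rank statistic for comparing $L+1$ groups of columns of an $n\times n$ random symmetric matrix: under the null hypothesis, the statistic has mean $L(n+1)/3$ and deviates from it by $O_P(\sqrt n)$. We first show, by resampling one entry at a time, that the variance of the two-sample statistic is at most 16 times its mean. The case of several groups then follows from the triangle inequality. The only moment that has to be computed is the variance of a Wilcoxon rank sum. Finally, the resulting bound holds for every $n$ and requires no assumption on the sizes of the groups.
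\end{abstract}

\maketitle

\section{Introduction}

Ranks are a standard tool for deciding whether several groups of observations share the same distribution when no parametric model is available, see \cite{MW47} for two groups and \cite{KW52} for more. A matrix version of this question comes from molecular biology. The Hi-C technology of \cite{LA09} counts the physical contacts between pairs of genomic loci. Its output is a large symmetric matrix, in which one looks for boundaries between homogeneous blocks, see \cite{Dixon12}.

For independent vectors of fixed dimension, \cite{LLC15} combined the rank statistics of the different coordinates and obtained chi-square limits by means of the Hoeffding decomposition. \cite{BOSL16} adapted this construction to the columns of an $n\times n$ symmetric matrix, by adding up one Kruskal-Wallis statistic per row. In their setting the dimension grows with $n$, and the rows are dependent since any two of them have an entry in common. Their main result, Theorem~2, whose two-sample case is their Theorem~1, gives the null expectation of the statistic and shows that its fluctuations are $O_P(\sqrt n)$. The later journal version, \cite{BOSL18}, also contains a consistency result for change-point estimators, which is a separate question and is not considered here. More recently, \cite{LC25} studied another rank test for symmetric matrices. It ranks all the entries together and relies on a leading eigenvalue, so it deals with a different statistic.

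The only proof of the above result that we know of is the original one, which we describe following \cite{BOSL16}. The centered statistic is expanded into multiple sums of products of indicators, of four kinds for two groups and of seven kinds in general. The second moments of these sums are then bounded one by one, by examining the coincidences among up to ten indices.

We show here that no such expansion is needed. The two-sample statistic is a sum of squares $\sum_i U_i^2$, with one term per row. Resampling one entry alters at most two of these terms, each by a small multiple of the sum of the old and new values of $U_i$. The Efron-Stein inequality therefore bounds the variance of the statistic by a multiple of its own expectation, which has to be computed in any case. The dependence between the rows costs only a factor of two.

The tools are classical. The variance inequality is due to \cite{ES81} and, in the form used here, to \cite{Steele86}. Using it to bound a variance by a mean is the idea behind self-bounding functions, see \cite{BLM09} and \citet[Chapter~3]{BLM13}. The variance of a rank sum is in \cite{MW47}, and the expression of a multiple-sample statistic as a weighted sum of two-sample ones goes back to \cite{KW52}. Our contribution is to observe that these facts are enough.

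Section~\ref{sec:tests} defines the statistics and states the results, first for two groups and then for several. After the concluding comments of Section~\ref{sec:conclusion}, the theorems are proved in Section~\ref{sec:proofs}. To keep the paper self-contained, Section~\ref{sec:lemma} recalls the Efron-Stein inequality with its short proof.

\section{Homogeneity tests}\label{sec:tests}

\subsection{Two-sample homogeneity test}

\subsubsection{Statistical framework}

Throughout the paper, $\X=(X_{i,j})_{1\le i,j\le n}$ is a random symmetric matrix and $n\ge2$. The null hypothesis is
\begin{center}
$(H_0)$: the variables $X_{i,j}$, $i\ge j$, are i.i.d.\ with a continuous distribution function.
\end{center}
Consider a set $B\subset\{1,\dots,n\}$ of $m$ columns, where $1\le m\le n-1$. It is compared with the remaining columns through
\begin{equation}\label{eq:defU}
S_n(B)=\sum_{i=1}^n U_{n,i}^2(B),\qquad
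U_{n,i}(B)=\frac{1}{\sqrt{nm(n-m)}}\sum_{j\in B}\sum_{k\notin B}h(X_{i,j},X_{i,k}),
\end{equation}
where $h(x,y)=\ind_{\{x\le y\}}-\ind_{\{y\le x\}}$. The statistic $S_n(n_1)$ of \cite{BOSL16} corresponds to $B=\{1,\dots,n_1\}$. Allowing other sets $B$ will spare us a second argument for several groups.

Write $R_j^{(i)}=\sum_{k=1}^n\ind_{\{X_{i,k}\le X_{i,j}\}}$ for the rank of $X_{i,j}$ in row $i$. Under $(H_0)$, almost surely no row contains a tie, so that $\sum_{k=1}^n h(X_{i,j},X_{i,k})=n+1-2R_j^{(i)}$. When this is summed over $j\in B$, the terms with $k\in B$ cancel because $h$ is antisymmetric. This gives the usual rank form
\begin{equation}\label{eq:rank}
U_{n,i}(B)=\frac{-2}{\sqrt{nm(n-m)}}\sum_{j\in B}\left(R_j^{(i)}-\frac{n+1}{2}\right).
\end{equation}

\subsubsection{Theoretical results}

Our first statement gives the mean of $S_n(B)$ and controls its variance.

\begin{thm}\label{thm:two}
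Under $(H_0)$, for every nonempty proper subset $B$ of $\{1,\dots,n\}$,
\[
\E[S_n(B)]=\frac{n+1}{3}\qquad\text{and}\qquad \Var\big(S_n(B)\big)\le 16\,\E[S_n(B)].
\]
\end{thm}

We prove it in Section~\ref{sec:proof-two}.

\begin{rem}\label{rem:general}
The proof of the inequality uses only the symmetry of $\X$ and the independence of the $X_{i,j}$, $i\ge j$. The inequality thus remains true when these entries have different distributions, and also when ties occur, as they do with counts.
\end{rem}

\subsection{Multiple-sample homogeneity test}

\subsubsection{Statistical framework}

Take $L\ge1$ and integers $0=n_0<n_1<\dots<n_L<n_{L+1}=n$. They split the columns into the groups $B_\ell=\{n_\ell+1,\dots,n_{\ell+1}\}$, of sizes $m_\ell=n_{\ell+1}-n_\ell$, for $0\le\ell\le L$. The statistic introduced by \cite{BOSL16} to compare these groups is
\begin{equation}\label{eq:defS}
S_n(n_1,\dots,n_L)=\frac{4}{n^2}\sum_{\ell=0}^L m_\ell\sum_{i=1}^n\left(\overline{R}_\ell^{(i)}-\frac{n+1}{2}\right)^2,
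\qquad
\overline{R}_\ell^{(i)}=\frac1{m_\ell}\sum_{j\in B_\ell}R_j^{(i)}.
\end{equation}
Squaring \eqref{eq:rank} gives
$U_{n,i}^2(B_\ell)=\frac{4m_\ell}{n(n-m_\ell)}\big(\overline{R}_\ell^{(i)}-\frac{n+1}{2}\big)^2$.
Hence, almost surely under $(H_0)$,
\begin{equation}\label{eq:weights}
S_n(n_1,\dots,n_L)=\sum_{\ell=0}^L w_\ell\,S_n(B_\ell),
\qquad\text{where } w_\ell=1-\frac{m_\ell}{n}>0\ \text{ and }\ \sum_{\ell=0}^L w_\ell=L.
\end{equation}
For $L=1$ we have $U_{n,i}(B_1)=-U_{n,i}(B_0)$, so \eqref{eq:defS} is the two-sample statistic $S_n(B_0)$.

\subsubsection{Theoretical results}

We can now state the main result in a non-asymptotic form.

\begin{thm}\label{thm:multiple}
Under $(H_0)$, for all $L\ge1$, all integers $0<n_1<\dots<n_L<n$ and all $t>0$, the statistic $S_n=S_n(n_1,\dots,n_L)$ satisfies
\[
\E[S_n]=\frac{L(n+1)}{3}\qquad\text{and}\qquad
\P\left(\frac{\big|S_n-\E[S_n]\big|}{\sqrt n}>t\right)\le\frac{8L^2}{t^2}.
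\]
In particular, for fixed $L$ and any sequence of deterministic boundaries,
\[
n^{-1/2}\big(S_n-\E[S_n]\big)=O_P(1)\quad\text{as } n\to\infty.
\]
\end{thm}

It is deduced from Theorem~\ref{thm:two} in Section~\ref{sec:proof-multiple}.

\begin{rem}
Theorem~\ref{thm:multiple} contains Theorem~2 of \cite{BOSL16} and, for $L=1$, their Theorem~1. Both assume in addition that $n_\ell/n\to\tau_\ell$ for some $0<\tau_1<\dots<\tau_L<1$. This assumption is not needed here.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

The $O_P(\sqrt n)$ bound on the fluctuations of these statistics rests on two features: each independent entry lies in at most two rows, and it has little influence on the rank sums of those rows. Using these features directly removes the case analysis from the proof. It also yields an explicit bound, valid for every $n$ and for groups of any sizes. We have not tried to optimize the constants, and the bound is not meant to replace the Monte Carlo calibration of the test proposed by \cite{BOSL16}.

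\section{Proofs}\label{sec:proofs}

The only auxiliary result used in this section is Lemma~\ref{lem:ES}, which is proved in Section~\ref{sec:lemma}.

\subsection{Proof of Theorem~\ref{thm:two}}\label{sec:proof-two}

Write $U_i=U_{n,i}(B)$ and $S=S_n(B)$.

\medskip
\noindent\emph{Expectation.}
Fix $i$. The entries of row $i$ are i.i.d.\ with a continuous distribution function, so their ranks form a uniform random permutation of $\{1,\dots,n\}$. The centered ranks $\rho_j=R_j^{(i)}-(n+1)/2$ are thus exchangeable, with $\E[\rho_j^2]=(n^2-1)/12$. Since $\rho_j\sum_{k=1}^n\rho_k=0$, we get $\E[\rho_j\rho_k]=-(n+1)/12$ for $j\ne k$. By \eqref{eq:rank},
\[
\E[U_i^2]=\frac{4}{nm(n-m)}\left(m\,\frac{n^2-1}{12}-m(m-1)\,\frac{n+1}{12}\right)=\frac{n+1}{3n}.
\]
Summing over $i$ gives $\E[S]=(n+1)/3$.

\medskip
\noindent\emph{Variance.}
In the double sum defining $U_i$ in \eqref{eq:defU}, the entry $X_{i,j}$ appears in $n-m$ terms if $j\in B$ and in $m$ terms otherwise. As $|h|\le1$, modifying this entry changes $U_i$ by at most
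\[
c_j=\frac{2(n-m)\ind_{\{j\in B\}}+2m\ind_{\{j\notin B\}}}{\sqrt{nm(n-m)}},
\qquad\text{and}\qquad
\sum_{j=1}^n c_j^2=4\,\frac{m(n-m)^2+(n-m)m^2}{nm(n-m)}=4.
\]
Let $\X^{ij}=\X^{ji}$ be the symmetric matrix obtained from $\X$ by replacing the variable $X_{i,j}=X_{j,i}$ with an independent copy. Let $U_i^{ij}$ be the value of $U_i$ computed from $\X^{ij}$, and set
\[
D_{i,j}=U_i^2-(U_i^{ij})^2=(U_i-U_i^{ij})(U_i+U_i^{ij}).
\]
The first factor is at most $c_j$ in absolute value, and $U_i^{ij}$ has the same distribution as $U_i$. Using $(a+b)^2\le2a^2+2b^2$, we obtain
\begin{equation}\label{eq:D}
\E[D_{i,j}^2]\le 4c_j^2\,\E[U_i^2].
\end{equation}
The matrices $\X$ and $\X^{ij}$ agree outside rows $i$ and $j$. The corresponding values of $S$ therefore differ by $D_{i,j}+D_{j,i}$ if $i>j$, and by $D_{i,i}$ if $i=j$. Lemma~\ref{lem:ES}, applied to $S$ as a bounded function of the independent variables $(X_{i,j})_{i\ge j}$, and then \eqref{eq:D} give
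\begin{align*}
\Var(S)&\le\frac12\sum_{i>j}\E\big[(D_{i,j}+D_{j,i})^2\big]+\frac12\sum_{i=1}^n\E[D_{i,i}^2]\\
&\le\sum_{i=1}^n\sum_{j=1}^n\E[D_{i,j}^2]
\le4\Big(\sum_{j=1}^n c_j^2\Big)\sum_{i=1}^n\E[U_i^2]=16\,\E[S].
\end{align*}
This proves Theorem~\ref{thm:two}.\qed

\subsection{Proof of Theorem~\ref{thm:multiple}}\label{sec:proof-multiple}

By \eqref{eq:weights} and Theorem~\ref{thm:two}, $\E[S_n]=L(n+1)/3$. Moreover, by the triangle inequality for standard deviations,
\[
\sqrt{\Var(S_n)}\le\sum_{\ell=0}^L w_\ell\sqrt{\Var\big(S_n(B_\ell)\big)}\le L\sqrt{\frac{16(n+1)}{3}}\le L\sqrt{8n},
\]
where the last step uses $n\ge2$. Chebyshev's inequality gives the stated bound.\qed

\section{Technical lemma}\label{sec:lemma}

The following inequality is that of \cite{ES81} and \cite{Steele86}. The martingale proof is the standard one, see \citet[Theorem~3.1]{BLM13}.

\begin{lem}\label{lem:ES}
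Let $Z$ be a bounded measurable function of independent random variables $\xi_1,\dots,\xi_N$. Let $Z^{(k)}$ be the value of this function when $\xi_k$ is replaced with a copy independent of $(\xi_1,\dots,\xi_N)$. Then
\[
\Var(Z)\le\frac12\sum_{k=1}^N\E\big[(Z-Z^{(k)})^2\big].
\]
\end{lem}

\begin{proof}
Let $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$, with $\mathcal F_0$ trivial, and let $M_k=\E[Z\mid(\xi_r)_{r\ne k}]$. By independence, $\E[Z-M_k\mid\mathcal F_k]=\E[Z\mid\mathcal F_k]-\E[Z\mid\mathcal F_{k-1}]$. These martingale increments are orthogonal and add up to $Z-\E[Z]$. By Jensen's inequality,
\[
\Var(Z)=\sum_{k=1}^N\E\Big[\big(\E[Z-M_k\mid\mathcal F_k]\big)^2\Big]\le\sum_{k=1}^N\E\big[(Z-M_k)^2\big].
\]
Given $(\xi_r)_{r\ne k}$, the variables $Z$ and $Z^{(k)}$ are i.i.d.\ with mean $M_k$. Hence $\E[(Z-M_k)^2]=\frac12\E[(Z-Z^{(k)})^2]$.
\end{proof}

\end{document}
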